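# Deformation-Stable Functions of Images: When Stability Breaks the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability to small deformations is a standard prior for learning from images, and it has been proposed as the reason why such learning is feasible in high dimension. This paper determines how many samples the prior saves when the input distribution is arbitrary. We consider functions of $N$-pixel images that are $1$-Lipschitz under additive perturbations and $\delta$-Lipschitz under area-preserving deformations. For a fixed small error $\epsilon$ and $T=\max\{2,\epsilon/\delta\}$, we prove that stability replaces the dimension $N$ by the effective dimension $N\exp(-\Theta(T\log^*T))$, where $\log^*$ is the iterated logarithm. The curse of dimensionality therefore disappears at $\delta\asymp\epsilon\log^*N/\log N$. A constant factor above this threshold, $\exp(N^{0.99})$ samples are necessary. A constant factor below it, $\log\log N$ samples suffice. The results hold for both the supremum and the Dirichlet measure of a deformation, and they extend to deformations that change area.

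**Keywords:** Deformation stability, curse of dimensionality, sample complexity, incompressible flows

## 1. Introduction

Photographs, medical scans and satellite observations have thousands to millions of pixels. Learning a generic Lipschitz function of that many variables takes exponentially many samples [1], so tasks that can be learned from such data must have further structure. A natural candidate is that labels change little when an image is slightly warped.

This property is formalized as Lipschitz stability to diffeomorphisms [2, 3]. It has been established in various forms for scattering transforms [2] and convolutional kernel networks [4], and it has been put forward as an explanation for the success of convolutional architectures [5]. Experiments indicate that test error is tracked by the stability to deformations *relative* to the stability to additive noise [6]. On the other hand, it is argued informally in [7, Secs. 3.3–3.4] that the prior alone leaves too many functions to overcome the curse of dimensionality.

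Published statistical results do not decide between these views. The gains from exact group invariance are quantified for kernel methods in [8, 9]. The closest work is [10], which models deformations by a finite set of pixel permutations and takes inputs uniform on a sphere. In fixed dimension and for large sample size, the gain is governed by the number of permutations, and the exponent of the rate remains cursed. That analysis does not cover the Lipschitz condition of [3, 7]. It also leaves open what happens when the accuracy is fixed and the resolution grows, and how strong the stability must be to make a difference.

In this paper, we answer these questions for distribution-free learning. The contributions are the following.

(i) *Lower bounds (Section 3).* We construct large families of images that no cheap combination of deformations and noise can turn into one another. For a fixed stability constant and small $\epsilon$, the sample complexity is $\epsilon^{-\Theta(N)}$, as it is without the prior. In general, its logarithm is at least $Ne^{-CT\log^*T}-1$ [Thm. 1].

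(ii) *Upper bounds (Section 4).* We show that a deformation of length $O(T)$ can simplify any image in about $\log^*T$ separate ranges of scales at once. This matches the lower bound up to the constant in the exponent [Thm. 2] and locates the threshold at which the curse disappears [Cor. 1].

Section 2 describes the learning problem and Section 5 concludes. The proofs are in the appendices.

## 2. Learning Deformation-Stable Functions

We introduce images and deformations in Sec. 2.1, the class of targets in Sec. 2.2, and the sample complexity in Sec. 2.3. Throughout, $p\in(1,\infty]$ is fixed. Positive constants $c,C$ depend at most on $p$ and may change from line to line, while $C_\epsilon$ may also depend on $\epsilon$.

### 2.1. Images and deformations

A *signal* is a real function $x\in L^2(\mathbb R^2)$, with norm $\|x\|$. Divide $U=[0,1)^2$ into $N=s^2$ square pixels. An *image* is a signal that takes values in $[0,1]$, is constant on each pixel and vanishes outside $U$. The set of images is $\mathcal X_N$. We write $|\cdot|$ for the area of a planar set and for the operator norm of a matrix.

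**Definition 1 (Deformation cost).** A *deformation* is a smooth diffeomorphism $\tau$ of $\mathbb R^2$ with $|D\tau-I|\le1/2$ everywhere. For $\delta>0$ and $\beta\in[0,\infty]$, its cost is
$$\operatorname{cost}(\tau)=\delta\,\|D\tau-I\|_{p}+\beta\,\|\log\det D\tau\|_{p},\tag{1}$$
with the convention $\infty\cdot0=0$.

### 2.2. Stable functions

**Definition 2 (Stable function).** The class $\mathcal F(\delta,\beta)$ consists of the maps $F:L^2(\mathbb R^2)\to\mathbb R$ with $F(0)=0$ such that
$$|F(x)-F(y)|\le\|x-y\|,\qquad |F(x\circ\tau)-F(x)|\le\operatorname{cost}(\tau)\,\|x\|\tag{2}$$
for all signals $x,y$ and all deformations $\tau$.

For $\beta=0$, the choice $p=\infty$ gives the stability condition of [3], and $p=2$ gives the Dirichlet measure of deformations used in [6, 7]. For $\beta=\infty$, only area-preserving deformations constrain $F$. Since the additive Lipschitz constant is one, $\delta$ is a worst-case counterpart of the relative stability of [6]. Changes of area receive their own weight because the class degenerates when they are cheap.

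**Proposition 1.** *Every $F\in\mathcal F(\delta,\beta)$ satisfies $|F(x)|\le C(\delta+\beta)$ for all $x\in\mathcal X_N$.*

*Proof.* See Appendix A. ∎

Hence there is nothing to learn at accuracy $\epsilon$ when $\delta+\beta\le c\epsilon$. Our lower bounds assume $\delta+\beta\ge C_0\epsilon$ for a suitable constant $C_0$.

### 2.3. Sample complexity

**Definition 3 (Sample complexity).** Let $n^\star=n^\star(N,\epsilon,\delta,\beta)$ be the least $n\ge1$ for which some estimator $\hat F$, computed from $n$ independent copies of $(X,Y)$, satisfies
$$\mathbb E\,|\hat F(X)-F(X)|\le\epsilon$$
at a fresh input $X$. This must hold for every $F\in\mathcal F(\delta,\beta)$ and every law on $\mathcal X_N\times\mathbb R$ with $\mathbb E[Y|X]=F(X)$ and $\operatorname{Var}(Y|X)\le1$.

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$. The iterated logarithm $\log^*t$ is the least $j\ge0$ with $\operatorname{tow}(j)\ge t$. The results are expressed through the *deformation budget*
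$$T=\max\{2,\epsilon/\delta\},$$
which is roughly the amount of deformation that a stable function cannot detect at accuracy $\epsilon$.

## 3. Lower Bounds on the Sample Complexity

Condition (2) can be applied repeatedly, so it also constrains $F$ along long sequences of small deformations interleaved with noise. We first describe what such sequences can do, and then build images that resist them.

### 3.1. Image dissimilarity modulo deformations

**Definition 4 (Deformation distance).** Consider three kinds of steps from a signal $z$ to a signal $z'$.

- An *additive step* joins any two signals, at price $\|z-z'\|$.
- A *rigid step* has $z'=z\circ r$ for an isometry $r$, at price zero.
- A *deformation step* has $z'=z\circ\tau$ or $z=z'\circ\tau$, at price $\operatorname{cost}(\tau)/8$.

The pseudometric $d(x,y)$ is the infimum of the total price of finite chains of steps from $x$ to $y$.

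**Definition 5 (Matching).** A *$K$-matching* is a pair $(G,\Phi)$, where $G\subset\mathbb R^2$ is measurable, $\Phi:\mathbb R^2\to\mathbb R^2$ is $K$-Lipschitz, and $|G\cap\Phi^{-1}(E)|\le2|E|$ for all Borel sets $E$.

**Proposition 2.** *There are constants $C_0,C_1\ge1$ with the following property. Let $\delta+\beta\ge C_0\epsilon$ and $K=\lceil e^{C_1T}\rceil$. If $d(x,y)<16\epsilon$, then some $K$-matching $(G,\Phi)$ satisfies*
$$G\subset U,\qquad |G|\ge7/8,\qquad |x-y\circ\Phi|\le800\epsilon\ \text{ on }G.$$

*Proof.* See Appendix B. ∎

Proposition 2 is a discrete version of the estimate of Crippa and De Lellis for flows of Sobolev vector fields [11], with a stopping rule that controls compression. It replaces an arbitrary chain by a single Lipschitz map.

### 3.2. Persistence of the curse of dimensionality

**Theorem 1 (Lower bounds).** *There is $\epsilon_0=\epsilon_0(p)\in(0,1/2)$ such that, for $\epsilon\le\epsilon_0$ and $\delta+\beta\ge C_0\epsilon$,*
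$$\log n^\star\ \ge\ N e^{-CT\log^*T}-1,\tag{3}$$
$$\log^*n^\star\ \ge\ c\min\Big\{\frac{\log N}{T},\ \log^*N\Big\}-C.\tag{4}$$
*If moreover $\delta\ge C_0\epsilon$ and $N\ge C$, then*
$$\log n^\star\ge cN\log(1/\epsilon).\tag{5}$$
*These bounds hold even for noiseless labels and for targets that are invariant to all isometries of the plane.*

*Proof.* See Appendix C. ∎

For the classical priors, where $\beta=0$, Theorem 1 and Proposition 1 give a dichotomy. The class is trivial when $\delta\le c\epsilon$, and it suffers the full curse when $\delta\ge C_0\epsilon$. This proves the informal claim of [7].

A direct count does not give (3). At the pixel scale, the number of $K$-Lipschitz maps can far exceed the number of images with $O(1/\epsilon)$ gray levels. We therefore replace gray levels by textures, and then by textures made of textures, following an idea that goes back to Feldman's hierarchical patterns in ergodic theory [12]. Each level uses the polynomial set systems of Nisan and Wigderson [13]. It exponentiates the number of textures and costs a factor $K^{O(1)}$ in resolution. After about $\log^*K$ levels, the textures outnumber the maps.

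## 4. Upper Bounds on the Sample Complexity

We now show that the iterated logarithm in (3) is a property of the learning problem itself. Only area-preserving deformations supported in a fixed disk are needed.

### 4.1. Steep shears at logarithmic cost

Let $\mathbb D\supset[-3,5]^2$ be a disk centered at the origin. Its radius is an absolute constant, fixed in Appendix D.

**Definition 6 (Length).** For an area-preserving diffeomorphism $\tau$, let $\ell(\tau)$ be the infimum of $\int_0^1\|Dv_t\|_\infty\,dt$ over the vector fields $v_t$ whose time-one map is $\tau$. The fields must be smooth in space, piecewise smooth in time, divergence-free and supported in $\mathbb D$.

Length is subadditive under composition and invariant under inversion.

**Proposition 3.** *For every $\alpha\in(0,1)$ there is $C_\alpha\ge2$ with the following property. Let $k\ge C_\alpha$ and $\Theta\ge1$, and let $\Psi:\mathbb R\to\mathbb R$ be smooth with*
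$$|\Psi|\le1/k,\qquad|\Psi'|\le1,\qquad|\Psi''|\le\Theta k.$$
*Then some $\tau$ with $\ell(\tau)\le C\log k+C_\alpha\Theta$ equals the shear $u\mapsto(u_1+\Psi'(u_2),u_2)$ on $[0,2]^2$, outside a set of area at most $\alpha$. The same holds for vertical shears.*

*Proof.* See Appendix D. ∎

A sum of $W$ shears of slope $k$, acting at $W$ different scales, has $\Theta=O(W)$. Thus the term $\log k$ is paid only once for all the scales together.

### 4.2. Reduction of the effective dimension

**Theorem 2 (Upper bounds).** *For all $\epsilon\in(0,1/2)$, $\delta>0$ and $\beta\in[0,\infty]$, we have $\log n^\star\le CN\log(1/\epsilon)$ and*
$$\log n^\star\ \le\ T+C_\epsilon N e^{-cT\log^*T},\tag{6}$$
$$\log^*n^\star\ \le\ C\min\Big\{\frac{\log N}{T},\ \log^*N\Big\}+C_\epsilon.\tag{7}$$

*Proof.* See Appendix E. ∎

The proof deforms every image into a small dictionary. One could do so by unmixing the gray levels, and the flows of Yao and Zlatoš unmix a set across a scale ratio $k$ at Lipschitz cost $O(\log^2k)$ [14, Thm. 1.6]. We instead *mix* with two random shears, a device familiar from models of fluid stirring [15]. Nearby short rows of tiles then have almost the same histogram, and local rearrangements make them almost identical. This simplifies the image across a scale ratio $k^W$ at cost $O(\log k)$ plus a tower of height $O(W)+C_\epsilon$. The budget allows $W\asymp\log^*T$.

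### 4.3. The threshold

**Corollary 1.** *Fix $\epsilon\le\epsilon_0$ and $\beta\in[C_0\epsilon,\infty]$, and put $\delta_N=\epsilon\log^*N/\log N$. For all sufficiently large $N$,*
$$\delta\ge C\delta_N\ \Rightarrow\ n^\star\ge\exp(N^{0.99}),\qquad\quad \delta\le c\,\delta_N\ \Rightarrow\ n^\star\le\log\log N.$$
*Furthermore, $n^\star$ stays bounded as $N\to\infty$ if and only if $\delta=O(1/\log N)$.*

*Proof.* See Appendix F. ∎

At fixed accuracy there are three regimes.

(1) When $\delta\gg\log^*N/\log N$, the sample complexity is $\exp(N^{1-o(1)})$. In particular, no stability constant independent of the resolution breaks the curse.

(2) When $1/\log N\ll\delta\ll\log^*N/\log N$, the curse is broken, although the class still grows with the resolution. The sample complexity is a tower of height $\Theta(\delta\log N/\epsilon)$.

(3) When $\delta=O(1/\log N)$, the sample complexity is bounded independently of the resolution.

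**Remark 1 (Scope).** The bounds match up to the constants in the exponents and tower heights, and the distinctions involving $\log^*$ are asymptotic. They are worst-case over input distributions, and particular distributions can be easier. The lower bounds are not proved for $p=1$ or in the window $c\epsilon<\delta+\beta<C_0\epsilon$. Adding second derivatives of $\tau$ to (1), as in [2], enlarges the class. Theorem 1 then still applies, but we do not claim Theorem 2 for that class.

## 5. Conclusions

We determined the distribution-free sample complexity of deformation-stable functions of images. Hierarchical textures show that a deformation budget $T$ leaves an effective dimension of at least $Ne^{-O(T\log^*T)}$, and simultaneous mixing at many scales shows that this order is exact. Stability overcomes the curse of dimensionality only when its constant, relative to the additive one, decays at least as fast as $\log^*N/\log N$. With a fixed stability constant, efficient learning requires further assumptions on the target or on the data.

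## Appendix A. Proof of Proposition 1

Let $\chi$ be smooth, compactly supported and equal to one on $\{|u|\le2\}$. For a small absolute constant $t>0$, the map $\tau(u)=u+t\chi(u)u$ is a deformation of cost at most $C(\delta+\beta)$. If $z$ is supported in $\{|u|\le2\}$, then $z\circ\tau=z((1+t)\,\cdot)$. Hence $x_i=x\circ\tau^i$ has norm at most $(1+t)^{-i}$, and $F(x_i)\to0$. Summing (2) over $i$ gives
$$|F(x)|\le\operatorname{cost}(\tau)\sum_{i\ge0}(1+t)^{-i}\le C(\delta+\beta).\qquad∎$$

## Appendix B. Proof of Proposition 2

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. We use two classical facts, recalled in [11]. The first is $\|\mathcal Mh\|_p\le C\|h\|_p$. The second is that every smooth $v:\mathbb R^2\to\mathbb R^2$ satisfies, for all $a,b$,
$$|v(a)-v(b)|\le C|a-b|\,\big(\mathcal M|Dv|(a)+\mathcal M|Dv|(b)\big).$$

Take a chain $x=z_0,\dots,z_m=y$ of price less than $16\epsilon$. For an additive step, let $\phi_i$ be the identity. For any other step, let $\phi_i$ be the isometry, deformation or inverse deformation with $z_{i+1}\circ\phi_i=z_i$. Put $j_i=\big|\log|\det D\phi_i|\big|$. Put $w_i=C\mathcal M|D\phi_i-I|$ for deformation steps and $w_i=0$ otherwise, so that
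$$|\phi_i(a)-\phi_i(b)|\le e^{w_i(a)+w_i(b)}|a-b|.\tag{B.1}$$

The singular values of $D\tau$ lie within $|D\tau-I|\le1/2$ of one. Thus $|\log\det D\tau|\le4|D\tau-I|$, and so $(\delta+\beta)\|\log\det D\tau\|_p\le4\operatorname{cost}(\tau)$. Since $|(D\tau)^{-1}|\le2$ and $\det D\tau\le9/4$, passing to $\tau^{-1}$ multiplies each norm in (1) by at most five. Therefore
$$\sum_i\|w_i\|_p\le CT,\qquad\sum_i\|j_i\|_p\le\frac{C}{C_0},\qquad\sum_i\|z_{i+1}\circ\phi_i-z_i\|\le16\epsilon.\tag{B.2}$$

Let $\Phi_0$ be the identity and $\Phi_{i+1}=\phi_i\circ\Phi_i$. Define the decreasing sets
$$G_i=\Big\{u\in U:\ \sum_{l<i}j_l(\Phi_l(u))\le\log2\Big\}.$$
On $G_i$ we have $|\det D\Phi_i|\ge1/2$. Hölder's inequality and a change of variables then give
$$\int_{G_i}|h|\circ\Phi_i\le2\|h\|_q\qquad\text{for all }q\in[1,\infty].\tag{B.3}$$

If $u\in U\setminus G_m$, then $\sum_i\mathbf 1_{G_i}(u)\,j_i(\Phi_i(u))>\log2$. By (B.2), (B.3) and Markov's inequality, $|U\setminus G_m|\le1/24$ once $C_0$ is large.

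Since $y\circ\Phi_m-x=\sum_i(z_{i+1}\circ\phi_i-z_i)\circ\Phi_i$, the same estimates give
$$\int_{G_m}|y\circ\Phi_m-x|\le32\epsilon,\qquad\int_{G_m}\sum_iw_i\circ\Phi_i\le CT.$$
Remove from $G_m$ the points where either integrand exceeds $24$ times the bound on its integral. The remaining set $G$ has area at least $7/8$, and $|y\circ\Phi_m-x|\le800\epsilon$ on it. By (B.1), $\Phi_m$ is $e^{48CT}$-Lipschitz on $G$. Kirszbraun's theorem extends $\Phi_m|_G$ to a map $\Phi$ of the plane with the same Lipschitz constant. Finally, (B.3) with $q=1$ shows that $(G,\Phi)$ is a matching. ∎

## Appendix C. Proof of Theorem 1

Fix $K$ as in Proposition 2, and call a $K$-matching simply a matching. An image is *bright* if it is at least $1/2$ on a set of area at least $15/16$. We need four lemmas.

**Lemma 1.** *If there are $M$ bright images at pairwise deformation distance at least $16\epsilon$, then $n^\star\ge M/2$.*

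*Proof.* Call the images $x_1,\dots,x_M$. For $\omega\in\{0,1\}^M$, put
$$F_\omega(y)=\max_i\ \omega_i\,\big(8\epsilon-d(x_i,y)\big)_+.$$
This function is $1$-Lipschitz for $d$. It therefore satisfies the first condition in (2) and is invariant to isometries.

Suppose $F_\omega(y)\ne0$. For small $\epsilon_0$, Proposition 2 gives a matching with $|y\circ\Phi|\ge0.4$ on a subset of $G$ of area at least $13/16$. Hence $2\|y\|^2\ge0.16\cdot13/16$, and $\|y\|\ge1/4$. In particular $F_\omega(0)=0$.

Now suppose $F_\omega(y\circ\tau)\ne F_\omega(y)$. One of the two values is nonzero and $\|y\circ\tau\|\le2\|y\|$, so $\|y\|\ge1/8$. The difference is thus at most $\operatorname{cost}(\tau)/8\le\operatorname{cost}(\tau)\|y\|$. This proves $F_\omega\in\mathcal F(\delta,\beta)$.

Take $X$ uniform on the $x_i$, take $\omega$ uniform, and use the noiseless labels $F_\omega(x_i)=8\epsilon\omega_i$. With $n\le M/2$ samples, a fresh input is unseen with probability at least $1/2$. On that event every estimator has expected error at least $4\epsilon$. The risk is therefore at least $2\epsilon$. ∎

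For the constructions below we rescale so that pixels have side one, which preserves the notion of matching. Let $\mathcal V\subset[1/2,1]$ be a set of $\lfloor1/(2000\epsilon)\rfloor$ gray levels, spaced $1000\epsilon$ apart. An *$L$-square* is a half-open cell of the grid $L\mathbb Z^2$.

An *$(L,\gamma)$-alphabet* is a finite set $\mathcal A$ of $L\mathbb Z^2$-periodic functions $\mathbb R^2\to\mathcal V$, called letters, that are constant on pixels and satisfy
$$|\{u\in R\cap G:\ a(u)=b(\Phi(u))\}|\le\gamma L^2$$
for all distinct $a,b\in\mathcal A$, all matchings $(G,\Phi)$ and all $L$-squares $R$. Constant functions with values in $\mathcal V$ form a $(1,0)$-alphabet.

Let $P$ be a multiple of $L$, and call the $P$-squares *patches*. A *mosaic* is a function that on each patch either vanishes or coincides with a letter, which it is then said to use there.

**Lemma 2.** *Let $y$ be a mosaic over an $(L,\gamma)$-alphabet, $(G,\Phi)$ a matching and $Q$ a patch. If $y$ does not use the letter $a$ on any patch meeting $\Phi(Q)$, then*
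$$|\{u\in Q\cap G:\ a(u)=y(\Phi(u))\}|\le\big(\gamma+192K^3L/P\big)P^2.\tag{C.1}$$

*Proof.* Divide $Q$ into $L$-squares $R$. If $\Phi(R)$ lies in one patch, then $R$ contributes at most $\gamma L^2$. Otherwise, every point of $\Phi(R)$ is within $\sqrt2KL$ of the boundary of its patch. In one patch, such points occupy area at most $6KLP$, and $\Phi(Q)$ meets at most $16K^2$ patches. By Definition 5, the squares of the second kind contribute at most $2\cdot16K^2\cdot6KLP$ in total. ∎

Call the pair $(\mathcal A,P)$ *resistant* if the factor in parentheses in (C.1) is at most $1/2$.

**Lemma 3.** *Let $q_0=16$ and $q_{j+1}=q_j^{\sqrt{q_j}}$, and set $q_{-1}=1$. For every $W\ge0$ there is a resistant pair $(\mathcal A_W,P_W)$ with $q_W^2$ letters, where*
$$\sqrt{q_W}\ge\operatorname{tow}(W+1),\qquad\log P_W\le C(W+1)(T+W)+\log q_{W-1}.\tag{C.2}$$

*Proof.* Let $\mathcal A_0$ consist of $256$ constants from $\mathcal V$, with $L_0=1$ and $\gamma_0=0$. Given an $(L_j,\gamma_j)$-alphabet $\mathcal A_j$ with $q_j^2$ letters, put
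$$P_j=2^{j+14}K^3L_j,\qquad L_{j+1}=\sqrt{q_j}\,P_j.$$
The number $q=q_j$ is a power of four. Label the letters by $\mathbb F_q^2$. Label the $q$ patches of each $L_{j+1}$-square by $\mathbb F_q$, periodically.

For each polynomial $h$ over $\mathbb F_q$ of degree less than $2\sqrt q$, form the periodic mosaic that uses the letter $(t,h(t))$ on the patches labeled $t$. These $q^{2\sqrt q}=q_{j+1}^2$ mosaics constitute $\mathcal A_{j+1}$.

The mosaic of $h'\ne h$ uses the letter $(t,h(t))$ somewhere only if $h'(t)=h(t)$. This happens for at most $2\sqrt q-1$ values of $t$, and Lemma 2 applies to all other patches. Thus $\mathcal A_{j+1}$ is an $(L_{j+1},\gamma_{j+1})$-alphabet with
$$\gamma_{j+1}=\gamma_j+192\cdot2^{-j-14}+(2\sqrt{q_j}-1)/q_j.$$
The increments sum to at most $3/128+7/16+1/64<1/2$, so every pair $(\mathcal A_j,P_j)$ is resistant.

The first bound in (C.2) follows from $\sqrt{q_{j+1}}\ge e^{\sqrt{q_j}}$. The second follows from $\log K\le CT$ and $\prod_{j<W}\sqrt{q_j}\le q_{W-1}$, the latter because $q_{j+1}\ge q_j^2$. ∎

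**Lemma 4.** *Let $(\mathcal A,P)$ be resistant with $M$ letters, and suppose $g=\lfloor s/P\rfloor\ge32$. Then $n^\star\ge M/2$. If $M\ge(6K)^{16}$, then $n^\star\ge M^{g^2/4}/2$.*

*Proof.* The image domain contains a $g\times g$ array of patches $Q_i$, which covers at least $(32/33)^2\ge15/16$ of it. For a word $w\in\mathcal A^{g\times g}$, let $x_w$ use $w_i$ on $Q_i$ and vanish elsewhere. This is a bright image.

Suppose $d(x_w,x_{w'})<16\epsilon$, and take the matching of Proposition 2. The spacing of the gray levels forces $x_w=x_{w'}\circ\Phi$ on $G$, and $G$ covers at least $13/16$ of the array. Let $\mathcal I$ be the set of indices $i$ such that $x_{w'}$ uses $w_i$ on a patch meeting $\Phi(Q_i)$. By resistance, $G$ covers at most half of $Q_i$ when $i\notin\mathcal I$. Hence $\mathcal I$ has at least $g^2/2$ elements.

For distinct constant words, $\mathcal I$ would be empty. So these $M$ words give images at pairwise distance at least $16\epsilon$, and Lemma 1 proves the first claim.

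For the second claim, fix $w'$ and count the words $w$ with $d(x_w,x_{w'})<16\epsilon$. Let $\varphi(i)\in\mathbb Z^2$ index the patch that contains the image under $\Phi$ of the center of $Q_i$. In the maximum norm, $\varphi$ changes by at most $K$ between adjacent indices, and every patch meeting $\Phi(Q_i)$ has index within $K$ of $\varphi(i)$. Put $B=(2K+1)^2$.

- There are at most $2^{g^2}$ choices of $\mathcal I$.
- At the first element of $\mathcal I$, the value of $\varphi$ is within $K$ of the array, which leaves at most $g^2B$ choices.
- Along a spanning tree of the array, each further value of $\varphi$ has at most $B$ choices.
- Given $\mathcal I$ and $\varphi$, each $w_i$ has at most $B$ choices if $i\in\mathcal I$, and at most $M$ otherwise.

The total is at most $(4B^2)^{g^2}M^{g^2/2}\le M^{3g^2/4}$. Greedy selection yields at least $M^{g^2/4}$ images at pairwise distance at least $16\epsilon$, and Lemma 1 applies. ∎

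*Proof of (3).* Let $W\ge1$ be the least index with $q_W^2\ge(6K)^{16}$. Then $\operatorname{tow}(W)\le\sqrt{q_{W-1}}\le(6K)^4$, so $W\le\log^*T+C$. By (C.2), $\log P_W\le CT\log^*T$. If $s\ge32P_W$, Lemma 4 gives $\log n^\star\ge g^2\ge N/(4P_W^2)$. In all cases, therefore, $\log n^\star\ge N/(32P_W)^2-1$, which proves (3).

*Proof of (4).* If $s<32P_0$, then $\log N\le CT$ and the claim is trivial. Otherwise, let $W$ be the largest index with $32P_W\le s$. Lemma 4 gives $n^\star\ge q_W$, so $\log^*n^\star\ge W+1$. Maximality and (C.2) give
$$\tfrac12\log N\le C(W+2)(T+W+1)+\log q_W.$$
If $q_W\ge N^{1/4}$, then $\log^*n^\star\ge\log^*N-C$. If not, then $W+2\ge c\min\{\log N/T,\sqrt{\log N}\}$. Both cases imply (4).

*Proof of (5).* Here $T=2$, so $K$ is a constant. Use all the constants in $\mathcal V$ as letters, with $P=2^{14}K^3$. This pair is resistant, and it has at least $(6K)^{16}$ letters when $\epsilon_0$ is small. Lemma 4 gives (5). ∎

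## Appendix D. Proof of Proposition 3

The *flow of* a function $h$ means the flow of the divergence-free field $(\partial_2h,-\partial_1h)$. This notion is invariant under changes of coordinates that preserve area and orientation. We use three standard facts.

(F1) Two positive area forms with equal total area on a compact connected oriented surface with boundary are related by a diffeomorphism [17, 18].

(F2) An area- and orientation-preserving embedding of a neighborhood of a closed square into $\mathbb R^2$ agrees on the square with a compactly supported area-preserving diffeomorphism. This is the extension after restriction principle [19].

(F3) Every compactly supported area-preserving diffeomorphism of $\mathbb R^2$ is the time-one map of a smooth, compactly supported, time-dependent divergence-free field. This is Smale's theorem [20] combined with Moser's argument [17].

Conjugation by a linear squeeze reduces the slope of a shear, but a squeeze does not stay in a bounded region. We first fold it into one, using the quotient of a toral automorphism as in Katok's construction [16].

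*Step 1: a bounded squeeze.* Let $\lambda=3+2\sqrt2$ and $A=\operatorname{diag}(\lambda^{-1},\lambda)$. For $t>0$, consider the lattice
$$\Gamma=t\,\{(a+b\sqrt2,\ a-b\sqrt2):\ a,b\in\mathbb Z\}.$$
The matrix $A$ acts on $\Gamma$ as multiplication by the unit $3-2\sqrt2$, which is congruent to $1$ modulo $2$. Thus $A\Gamma=\Gamma$, and $A$ fixes each class of $\frac12\Gamma/\Gamma$.

Let $\mathcal P$ be the quotient of $\mathbb R^2\setminus\frac12\Gamma$ by the maps $u\mapsto\pm u+v$ with $v\in\Gamma$. It is a flat sphere with four punctures, and $A$ induces an area-preserving diffeomorphism $S$ of it. Fix $t$ so large that a neighborhood of some translate of the square $B_0=[-3,5]^2$ injects into $\mathcal P$.

Near a puncture, let $w$ be the displacement from it. Use the coordinates $J=|w|^2/2>0$ and $\theta=\arg w\in\mathbb R/\pi\mathbb Z$, in which the area form is $dJ\wedge d\theta$. For small $J$, the map $S$ is the time-one map of the flow of
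$$-(\log\lambda)\,w_1w_2=-(\log\lambda)\,J\sin2\theta.$$
Attach the collar $-1\le J\le0$. Continue this function by the same formula, and cut it off so that it vanishes near $J=-1$. The circle $J=0$ is invariant under the flow. Doing this at each puncture extends $S$ to a smooth area-preserving diffeomorphism of a sphere with four holes, equal to the identity near the boundary.

By (F1), we may identify this surface with a planar domain, preserving area and orientation. By (F2), we may arrange that the chosen copy of $B_0$ is $B_0$ itself, with its standard coordinates. Extend $S$ by the identity to the plane. By (F3), there is a disk $\mathbb D$ containing the surface for which $\ell(S)<\infty$. This fixes $\mathbb D$, and $\ell(S)$ is an absolute constant.

*Step 2: conjugating the shear.* Fix a smooth $\chi$ supported in the interior of $B_0$ and equal to one on $[-2,4]^2$. Let $\psi(u)=\chi(u)\Psi(u_2)$. The time-one map of its flow is the required shear on $[0,2]^2$. The hypotheses give
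$$|\psi|,\ |\partial_1\psi|,\ |\partial_1^2\psi|\le C/k,\qquad|\partial_2\psi|,\ |\partial_1\partial_2\psi|\le C,\qquad|\partial_2^2\psi|\le C\Theta k.$$

Choose an integer $j$ with $k\le\lambda^{2j}\le\lambda^2k$, and put $\tilde\psi=\psi\circ S^{-j}$. In the flat charts of $\mathcal P$, the derivative of $S^{-j}$ is $\pm\operatorname{diag}(\lambda^j,\lambda^{-j})$. In these charts, therefore,
$$|\tilde\psi|\le C/k,\qquad|\nabla\tilde\psi|\le Ck^{-1/2},\qquad|D^2\tilde\psi|\le C\Theta.\tag{D.1}$$

Define $\rho$ by $8\pi\rho^2=\alpha$. Fix a smooth function $\kappa$ with compact support in $\mathcal P$, equal to one at flat distance at least $\rho/2$ from the punctures. Its support depends only on $\alpha$, so on it the flat and planar coordinates are related with derivatives bounded in terms of $\alpha$. By (D.1), the planar second derivatives of $\kappa\tilde\psi$ are at most $C_\alpha\Theta$. The time-one map $\phi$ of its flow thus has $\ell(\phi)\le C_\alpha\Theta$.

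For $k\ge C_\alpha$, the flow of $\tilde\psi$ has flat speed at most $\rho$. Up to time one, it agrees with the flow of $\kappa\tilde\psi$ for every starting point at distance at least $2\rho$ from the punctures. The other points have area at most $4\cdot\frac12\pi(2\rho)^2=\alpha$.

Consequently, $\tau=S^{-j}\circ\phi\circ S^j$ agrees with the time-one map of the flow of $\psi$ outside a set of area at most $\alpha$. Its length is at most $2j\,\ell(S)+C_\alpha\Theta\le C\log k+C_\alpha\Theta$. Exchanging the two coordinates gives the vertical case. ∎

## Appendix E. Proof of Theorem 2

We first note that every $F\in\mathcal F(\delta,\beta)$ satisfies
$$|F(x\circ\tau)-F(x)|\le C\delta\,\ell(\tau)\,\|x\|.\tag{E.1}$$
Indeed, split a generating flow into time intervals with $l_i=\int\|Dv_t\|_\infty\,dt\le1/4$. By Gronwall's inequality, the corresponding maps $\phi_i$ satisfy $|D\phi_i-I|\le2l_i$. They preserve area and equal the identity outside $\mathbb D$, so they have cost at most $2|\mathbb D|^{1/p}\delta l_i$. They also preserve the norm of a signal. Summing (2) gives (E.1).

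**Lemma 5.** *Suppose a measurable map $Q:\mathcal X_N\to L^2(\mathbb R^2)$ takes at most $M$ values, and $|F(x)-F(Q(x))|\le\epsilon/4$ for all images $x$ and all $F\in\mathcal F(\delta,\beta)$. Then $n^\star\le17M/\epsilon^2$.*

*Proof.* On each fiber of $Q$, predict the average of the observed labels, or zero if there are none. The function $F$ is within $\epsilon/2$ of its mean on each fiber. Since $|F|\le1$ on images, a fiber with $t$ samples estimates this mean with mean squared error at most $4/(t+1)$. For a fiber of probability $\mu$, the binomial count satisfies $\mathbb E[1/(t+1)]\le1/(n\mu)$. The risk is thus at most $\epsilon/2+2\sqrt{M/n}$. ∎

Rounding each pixel down to a multiple of $\epsilon/4$ already gives
$$\log n^\star\le CN\log(1/\epsilon).\tag{E.2}$$

The next lemma implements local rearrangements by half-turns of cells, as in [14].

**Lemma 6.** *Consider finitely many disjoint rows in $[0,2]^2$, each consisting of $m$ adjacent congruent squares. Let $\pi$ permute the squares of each row by translations. For $\eta\in(0,1)$, some $\tau$ with $\ell(\tau)\le Cm^4/\eta$ agrees with $\pi$ outside a fraction $\eta$ of each row.*

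*Proof.* Let $\xi>0$ be small, let $\nu$ be an even integer in $[1/\xi,1/\xi+2]$, and put $h(u)=(u_1^\nu+u_2^\nu)^{2/\nu}$. On $\{0<h\le1\}$ we have $|\nabla h|\le C$ and $|D^2h|\le C\nu$. The set $\{h\le t\}$ has area $at$, where $4\cdot2^{-2/\nu}\le a\le4$.

The period of a closed orbit of the flow of $h$ is the derivative in $t$ of the enclosed area, so every orbit has period $a$. The map $u\mapsto-u$ commutes with the flow and is a nontrivial involution of each orbit. It is therefore the map at time $a/2$.

Replace $h$ by $\vartheta(h)$, where $0\le\vartheta'\le1$, $\vartheta'=1$ on $[2\xi,1-2\xi]$, $\vartheta'=0$ outside $[\xi,1-\xi]$, and $|\vartheta''|\le C/\xi$. The new flow is supported inside $[-1,1]^2$. At time $a/2$, it has length at most $C/\xi$ and equals the half-turn outside a fraction $C\xi$ of the square. Affine conjugation gives the same conclusion for rectangles of any size with aspect ratio at most two.

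To exchange two adjacent squares by translations, apply the half-turn to their union and then to each square. Every permutation of a row is a product of at most $m^2$ such exchanges. Different rows can be processed simultaneously, because their fields have disjoint supports. The total length is at most $Cm^2/\xi$ and the exceptional fraction is at most $Cm^2\xi$. Take $\xi=c\eta/m^2$. ∎

For the mixing step, let $\eta\le1/32$, $M$ and $k$ be powers of two, put $m=M/\eta^2$, and assume $k\ge m/\eta^2$. Divide $\mathbb Z_k^2$ into $\eta^{-4}$ square *cells* of side $\eta^2k$, and divide each cell into horizontal *runs* of $m$ sites. Let $\Sigma$ be a set of at most $M$ symbols. An array $\mathbb Z_k^2\to\Sigma$ is *reduced* if all runs in the same cell carry the same word. There are at most $M^{m/\eta^4}$ reduced arrays.

Put $r=\eta k$. Choose $f:\mathbb Z_k\to\{-r,\dots,r\}$ at random, with the values $f(2i)$ independent and uniform, and $f(2i+1)=-f(2i)$. Let $g$ be an independent copy of $f$. Define bijections of $\mathbb Z_k^2$ by
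$$H(a,b)=(a+f(b),b),\qquad V(a,b)=(a,b+g(a)),\qquad\sigma=H\circ V.$$

**Lemma 7.** *For every array $z$ there are a reduced array $z'$ and a permutation $\pi$ preserving each run, both depending on $z$ and $\sigma$, such that $z\circ\sigma\circ\pi$ and $z'$ differ on an expected fraction at most $3\eta$ of the sites.*

*Proof.* The point $\sigma(a,b)=(a+f(b+g(a)),\,b+g(a))$ is uniform on the window $(a,b)+\{-r,\dots,r\}^2$. Call the sets $\{2i,2i+1\}$ pairs.

Suppose $a$ and $a'$ lie in different pairs, so that $g(a)$ and $g(a')$ are independent. The two relevant values of $f$ are conditionally independent unless $b+g(a)$ and $b+g(a')$ fall in the same pair, which has probability at most $1/r$. Hence the joint law of $\sigma(a,b)$ and $\sigma(a',b)$ is within $1/r$ of the product law in total variation.

Let $Z_a=z(\sigma(a,b))$ be the symbols along a run, and let $\hat\mu$ be their empirical distribution. For $a,a'$ in different pairs,
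$$\sum_{e\in\Sigma}\operatorname{Cov}(\mathbf 1_{Z_a=e},\mathbf 1_{Z_{a'}=e})=\mathbb P(Z_a=Z_{a'})-\sum_e\mathbb P(Z_a=e)\,\mathbb P(Z_{a'}=e)\le\frac1r.$$
For the remaining $2m$ choices of $(a,a')$, this sum is at most one. So $\sum_e\operatorname{Var}\hat\mu(e)\le2/m+1/r\le3/m$. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{TV}(\hat\mu,\mathbb E\hat\mu)\le\tfrac12\sqrt{3M/m}\le\eta.$$

Corresponding sites of two runs in one cell differ by at most $\eta r$ in each coordinate. The uniform laws on their windows are thus within $\eta$ in total variation, and so are the expected empirical distributions. The two empirical distributions are therefore at expected distance at most $3\eta$.

Two words whose empirical distributions are at distance $t$ can be matched by a permutation outside a fraction $t$ of their positions. Match every run of $z\circ\sigma$ in this way to the first run of its cell, and let $z'$ repeat that first run throughout the cell. ∎

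We now apply Lemma 7 at $W\ge1$ levels. Let $\alpha=c_1\epsilon^2$, where $c_1\le1/32$ is a small absolute constant. Let $\eta$ be the largest power of two not exceeding $\min\{\alpha,1/C_\alpha\}/W$, and define
$$M_0=1/\eta,\qquad m_j=M_j/\eta^2,\qquad M_{j+1}=M_j^{m_j/\eta^4}.$$

**Lemma 8.** *Let $k\ge M_W$ be a power of two with $k^W\le s$. There is a measurable map $Q$ on $\mathcal X_N$, with at most $M_W^{4N/k^{2W}}$ values, such that every image $x$ admits $\tau$ with*
$$\|x\circ\tau-Q(x)\|\le\epsilon/8,\qquad\ell(\tau)\le C(\log k+M_W).$$

*Proof. Step 1: the dictionary.* Work in pixel units, and call a $k^j$-square a *tile of level $j$*. Let $\Omega$ be the union of the tiles of level $W$ that meet the image domain. It is a square of side at most $2s$, made of at most $4N/k^{2W}$ such tiles. Write its points as
$$u=u'+\sum_{j<W}k^ju^{(j)}+k^Wu^{(W)},\qquad u'\in[0,1)^2,\quad u^{(j)}\in\{0,\dots,k-1\}^2\ \ (j<W),\quad u^{(W)}\in\mathbb Z^2.$$

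Let $\Sigma_0=\{0,\eta,\dots,1-\eta\}$. Let $\Sigma_{j+1}$ be the set of reduced arrays over $\Sigma_j$, with runs of length $m_j$, viewed as patterns on a tile of level $j+1$. Then $\Sigma_j$ has at most $M_j$ elements and does not depend on $x$.

Round $x$ down to $y_0$ with values in $\Sigma_0$. Suppose that $y_j$ shows a pattern from $\Sigma_j$ on every tile of level $j$ in $\Omega$. Apply Lemma 7 in all tiles of level $j+1$, with a common choice of $f_j,g_j$. Fix a choice for which the average error is at most $3\eta$.

This gives three objects: a map $\sigma_j=H_jV_j$ acting only on the digit $u^{(j)}$, a map $\pi_j$ permuting the tiles of level $j$ within runs, and a signal $y_{j+1}$ with patterns in $\Sigma_{j+1}$. They satisfy $y_j\circ\sigma_j\circ\pi_j=y_{j+1}$ outside a fraction $3\eta$ of $\Omega$.

Set $Q(x)=y_W$, extended by zero, making all choices as functions of $y_0$. Then $Q$ is measurable and has the stated number of values. All the maps preserve area, so $y_0\circ\Pi=y_W$ outside a fraction $3W\eta$ of $\Omega$, where
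$$\Pi=\sigma_0\pi_0\sigma_1\pi_1\cdots\sigma_{W-1}\pi_{W-1}.$$

*Step 2: collecting the shears.* For $i>j$, the map $\sigma_i$ permutes the tiles of level $j+1$ by translations. Conjugating $\pi_j$ by it gives another permutation within the runs of level $j$. Moreover, maps that act on different digits commute. Therefore
$$\Pi=\bar H\,\bar V\,\pi_0'\cdots\pi'_{W-1},\qquad\bar H=H_0\cdots H_{W-1},\quad\bar V=V_0\cdots V_{W-1},\tag{E.3}$$
where each $\pi_j'$ permutes tiles within runs of length $m_j$.

*Step 3: realizing the factors.* Convolve the step function $t\mapsto k^jf_j(\lfloor t/k^j\rfloor\bmod k)$ with a standard mollifier of radius $\eta k^j$. The result is bounded by $\eta k^{j+1}$ and has slope at most $Ck$. Since $f_j(2i+1)=-f_j(2i)$, it has a primitive bounded by $\eta k^{2j+1}$. Let $\Psi$ be the sum of these primitives over $j<W$.

The shear $u\mapsto(u_1+\Psi'(u_2),u_2)$ equals $\bar H$ unless one of two events occurs for some $j$. Either the horizontal digit at level $j$ lies outside $[r,k-r)$, so that a carry is possible, or $u_2$ is within $\eta k^j$ of a multiple of $k^j$. These events exclude a fraction at most $4W\eta$ of $\Omega$.

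Now divide lengths by $s\ge k^W$, which divides $\Psi$ by $s^2$. Then $\Omega\subset[0,2]^2$, and
$$|\Psi|\le1/k,\qquad|\Psi'|\le1,\qquad|\Psi''|\le CWk.$$
Since $C_\alpha W\le1/\eta\le M_W\le k$, Proposition 3 applies. It realizes $\bar H$ with length at most $C(\log k+M_W)$, outside a set of area at most $16W\eta+\alpha$. The same holds for $\bar V$.

Lemma 6 realizes each $\pi_j'$ outside a set of area at most $4\eta$, with length at most $Cm_j^4/\eta\le CM_{j+1}$. These lengths sum to at most $CM_W$.

Let $\tau$ be the composition of these realizations in the order (E.3). It has the required length. Each factor in (E.3) is an area-preserving bijection of $\Omega$, so $\tau=\Pi$ outside a set $Z\subset\Omega$ with $|Z|\le C\alpha$. Since $\tau$ preserves area, we also have $|\tau^{-1}(\Omega)\setminus\Omega|\le|Z|$.

Thus $y_0\circ\tau$ and $y_W$ differ on a subset of the plane of area at most $C\alpha$. It follows that $\|x\circ\tau-y_W\|\le\eta+C\sqrt\alpha$, which is at most $\epsilon/8$ when $c_1$ is small. ∎

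*Proof of Theorem 2.* Since $M_j\ge1/\eta\ge32$, we have $M_{j+1}\le M_j^{M_j^7}\le\exp\exp M_j$. Also $\log^*(1/\eta)\le W+C_\epsilon$, so $M_W\le\operatorname{tow}(3W+C_\epsilon)$ for an integer $C_\epsilon$.

By (2) and (E.1), there is a constant $c_2>0$ such that the map of Lemma 8 meets the hypothesis of Lemma 5 whenever $\log k$ and $M_W$ are at most $c_2\epsilon/\delta$. Because $W\le M_W$, we can choose an integer $h=h(\epsilon,p)\ge1$ such that, for all $W\ge1$,
$$E_W:=\operatorname{tow}(3W+h)\ \ge\ M_W/c_2+M_W^{2W+1}+\log(17/\epsilon^2).$$
We claim that
$$T\ge E_W\quad\Longrightarrow\quad\log n^\star\le E_W\big(1+Ne^{-2c_2WT}\big).\tag{E.4}$$

Under this hypothesis, $T=\epsilon/\delta$ and $M_W\le c_2T$. If $s<M_W^W$, rounding to $\Sigma_0$ gives a map with $M_0^N$ values, where $N\log M_0\le M_W^{2W+1}$. Lemma 5 then proves (E.4).

Otherwise, let $k$ be the largest power of two not exceeding $\min\{e^{c_2T},s^{1/W}\}$. Then $k\ge M_W$, and
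$$4N/k^{2W}\le4^{W+1}\max\{1,Ne^{-2c_2WT}\}.$$
Since $4^{W+1}\log M_W\le M_W^{2W+1}$, Lemmas 8 and 5 prove (E.4).

To obtain (6), suppose first that $\log^*T\ge4h+4$, and take $W=\lfloor\frac14\log^*T\rfloor$. Then $E_W\le\operatorname{tow}(\log^*T-1)<T$, and (E.4) gives $\log n^\star\le T+TNe^{-cT\log^*T}$. Decreasing $c$ absorbs the second factor $T$ into a constant. If instead $\log^*T<4h+4$, then $T\le C_\epsilon$, and (6) follows from (E.2).

To obtain (7), take $W=\max\{1,\lceil\log N/(2c_2T)\rceil\}$, so that $N\le e^{2c_2WT}$. If $T\ge E_W$, then (E.4) gives $\log n^\star\le2E_W$. If $T<E_W$, then (E.2) gives $\log n^\star\le C_\epsilon e^{2c_2WE_W}$. In both cases $\log^*n^\star\le3W+C_\epsilon$. Finally, (E.2) also gives $\log^*n^\star\le\log^*N+C_\epsilon$. ∎

## Appendix F. Proof of Corollary 1

If $\delta\ge C'\delta_N$, then $T\log^*T\le(\log N)/C'$ for large $N$. For a sufficiently large constant $C'$, (3) gives $\log n^\star\ge N^{0.99}$.

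If $\delta\le c'\delta_N$, then $\log N/T\le c'\log^*N$. For a sufficiently small constant $c'$, (7) gives $\log^*n^\star\le\frac12\log^*N+C_\epsilon$. For large $N$ this is at most $\log^*N-3$, so $n^\star\le\log\log N$.

By (4) and (7), $n^\star$ is bounded exactly when $\log N/T$ is bounded, that is, when $\delta=O(1/\log N)$. ∎
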